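\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\Fc{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\Rc{\mathcal{R}}
\def\Cc{\mathcal{C}}
\def\eps{\varepsilon}
\def\ee{\mathbf{e}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{\Large\bf Impulse Control with Delay and Finitely Many Impulse Sizes:\\
Small Frictions and Diophantine Approximation}
\author{Claude}
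\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite horizon impulse control with execution delay, random
coefficients and a finite set $U\subset\R^l$ of impulses. We ask how much
payoff is lost when the delay and the costs are proportional to a small number
$\eta$. The state is a uniformly elliptic It\^o process with bounded
coefficients, the reward has a non-degenerate quadratic maximum, and $U$
positively spans $\R^l$. We find the order of the loss for every such $U$. If
$U$ generates a group of rank $l+m$ with $m\ge1$, and $\alpha=2m/(4m+l)$, then
the loss is never $o(\eta^\alpha)$, and it is $O(\eta^\alpha)$ exactly when $U$
is badly approximable. Two incommensurable sizes on the line give $\alpha=2/5$,
in place of the classical exponent $1/2$. Under further regularity assumptions
and for almost every $U$, the loss divided by $\eta^\alpha$ does not converge,
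but has a limit law on the logarithmic scale. This law is given by an ergodic
control problem on a random lattice and has tail exponent $(4m+l)/2$. For
symmetric badly approximable sets on the line, with symmetric costs, we obtain
an explicit equivalent of the loss.
\end{abstract}

\section{Introduction}

In impulse control a decision maker acts on a random system at isolated times
and pays for each action. The classical reference is Bensoussan and Lions
\cite{BL}. Execution delays in Markovian models are treated, among others, by
Bruder and Pham \cite{BP}. Djehiche, Hamad\`ene, Hdhiri and Zaatra \cite{DHHZ}
proved that an optimal strategy exists for the infinite horizon problem with a
delay $\Delta$ and random coefficients. In their model the impulses are added
to the state and belong to a \emph{finite} subset $U$ of $\R^l$. Hamad\`ene and
Hdhiri \cite{HH} keep both features and let the size be chosen at the execution
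time.

These works concern existence. Here we ask what the finiteness of $U$ costs.
Suppose that the controller wants to keep the state near a target, and that the
delay and the intervention costs are proportional to a small number $\eta$. How
large is the gap $\Rc(\eta)$ between her value and the frictionless payoff?

When the sizes can be chosen freely, a fixed cost $\eta$ leads to impulses of
order $\eta^{1/4}$ and to a loss of order $\eta^{1/2}$; see Dixit \cite{Dixit}
and Altarovici, Muhle-Karbe and Soner \cite{AMS}. The earlier work closest to
ours is that of Cai, Rosenbaum and Tankov \cite{CRT1,CRT2}. They allow It\^o
processes with random coefficients and relate the leading constant to the
ergodic control of a Brownian motion. These results rely on rescaling the
impulses, which a finite set does not permit. A small correction must now be
assembled from many large impulses which almost cancel, and each of them has to
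be paid for and waited for. With $U=\{1,-\sqrt2\}$, a correction of size $\eps$
takes about $1/\eps$ impulses and is needed every $\eps^2$ units of time.
Minimizing $\eps^2+\eta\eps^{-3}$ suggests a loss of order $\eta^{2/5}$.

We show that the loss is indeed governed by the arithmetic of $U$. Let the
state be a uniformly elliptic It\^o process with bounded coefficients, let the
reward have a non-degenerate quadratic maximum, and let $U$ positively span
$\R^l$ (Assumption \ref{A1}). Theorem \ref{order} gives the order of
$\Rc(\eta)$ for every such $U$. If $U$ generates a group of rank $l+m$,
$m\ge1$, the best possible rate is $\eta^\alpha$ with $\alpha=2m/(4m+l)$, and
it is achieved exactly by the badly approximable sets (Theorem \ref{dioph}).

When the coefficients are also regular (Assumption \ref{A2}), we attach to $U$
a curve $\eta\mapsto\Lambda_\eta$ in the space of lattices of $\R^{l+m}$. We
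compute the limit of $\eta^{-\alpha}\Rc(\eta)$ along every sequence on which
this curve converges to a lattice outside an explicit null set (Theorem
\ref{exact}). For almost every $U$ there is no leading constant: its place is
taken by a probability law with a power tail (Theorem \ref{law}). In some cases
the answer is explicit. Take a standard Brownian state, the reward
$1-x^2\wedge1$, the discount rate $r$, a constant cost $k$ and
$U=\{\pm1,\pm\beta\}$ with $\beta>0$ badly approximable. Then (Corollary
\ref{example})
\[
\Rc(\eta)\sim\frac1r\min_{q\ge1}\Big\{\frac{\|q\beta\|^2}{12}
+\Big(\frac{3q\,k_{\rm eff}}{4\|q\beta\|}\Big)^{2/3}\Big\},\qquad
k_{\rm eff}=(1+\beta)k+\Delta\int_{-(1+\beta)/2}^{(1+\beta)/2}(x^2\wedge1)\,dx,
\]
where $\|\cdot\|$ is the distance to the nearest integer. To our knowledge
these results are new even without delay.

Several ideas are borrowed. Freezing the coefficients on short time windows is
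the method of \cite{CRT1}. The alternative between dense and discrete reachable
sets for finitely many inputs appears in deterministic control in Bicchi,
Marigo and Piccoli \cite{BMP}. The translation of Diophantine properties into
trajectories of lattices is due to Dani \cite{Dani}; see also Kleinbock and
Margulis \cite{KM}. Limit laws of discrete optimization problems were expressed
through random lattices by Marklof \cite{Marklof} and by Marklof and
Str\"ombergsson \cite{MS}.

Section 2 fixes the notation and recalls some geometry of numbers, and Section
3 states the problem. We find the order of the loss in Section 4 and relate it
to Diophantine approximation in Section 5. Section 6 introduces the limit
problem and an iterative scheme for it. Section 7 contains the exact
asymptotics and the limit law, and Section 8 treats the symmetric problem on
the line. An appendix lists the metric and ergodic theorems that we use.

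\section{Preliminary results}

We work on a complete probability space $(\Omega,\Fc,\P)$ carrying a
$d$-dimensional Brownian motion $B$, with its completed natural filtration
$(\Fc_t)_{t\ge0}$. The letters $c$ and $C$ denote positive constants which
depend on the data but not on $\eta$, and which may change from line to line.
We write $F\asymp F'$ if $cF'\le F\le CF'$. Whenever we select one of countably
many objects, we take the first suitable one in a fixed enumeration, so that
the selection is measurable.

For a lattice $\Lambda$ of $\R^n$, let $\det\Lambda$ be its covolume,
$\ell(\Lambda)$ the length of its shortest non-zero vector and
$\cov(\Lambda)=\sup_x{\rm dist}(x,\Lambda)$ its covering radius. The dual
lattice is $\Lambda^*=\{y:\ y\cdot\Lambda\subset\Z\}$. The lattice is
unimodular if $\det\Lambda=1$. We write $\Lambda_j\to\Lambda$ if
$\Lambda_j=A_j\Lambda$ for matrices $A_j\to I$.

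\begin{Theorem}[\cite{Cassels,Ban}]\label{geom}
Let $\Lambda$ be a lattice of $\R^n$.
\begin{enumerate}[i)]
\item (Minkowski) A symmetric convex set of volume greater than
$2^n\det\Lambda$ contains a non-zero point of $\Lambda$.
\item (Transference) $\cov(\Lambda)\,\ell(\Lambda^*)\le n/2$.
\item $\Lambda$ contains $n$ independent vectors of length at most
$2\cov(\Lambda)$. Hence $\det\Lambda\le\ell(\Lambda)(2\cov(\Lambda))^{n-1}$.
\item (Mahler) For $\theta>0$, the unimodular lattices with $\ell\ge\theta$
form a compact set.
\end{enumerate}
\end{Theorem}

\section{Formulation of the problem with small frictions}

We use the model of \cite{DHHZ}. An admissible strategy
$\delta=(\tau_n,\xi_n)_{n\ge1}$ consists of stopping times with values in
$[0,\infty]$ such that $\tau_{n+1}\ge\tau_n+\Delta$ and $\tau_n\to\infty$, and
of $U$-valued $\Fc_{\tau_n}$-measurable variables $\xi_n$. The $n$-th impulse
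is executed at $T_n=\tau_n+\Delta$. Given an $\R^l$-valued process $L$ and
$r>0$, the controlled state and the payoff are
\[
L^\delta_t=L_t+\sum_{n\ge1}\xi_n\1_{[T_n\le t]},\qquad
J(\delta)=\E\Big[\int_0^\infty e^{-rt}h(t,L_t^\delta)\,dt
-\sum_{n\ge1}e^{-rT_n}\psi(\xi_n)\Big].
\]
The following assumption is in force in the whole paper. In it $K\ge1$ is a
constant.

\begin{Assumption}\label{A1}\hfill
\begin{enumerate}[i)]
\item $L_t=L_0+\int_0^tb_{t'}\,dt'+\int_0^t\sigma_{t'}\,dB_{t'}$, where
$L_0\in\R^l$, the processes $b$ and $\sigma$ are progressively measurable,
$|b|\le K$, and $a_t:=\sigma_t\sigma_t^\top$ satisfies
$K^{-1}I\le a_t\le KI$.
\item $h(t,\omega,x)=\gamma-f_t(\omega,x)$, where $\gamma\ge K$, the random
field $f$ is progressively measurable, and
\begin{equation}\label{fbound}
K^{-1}(|x|^2\wedge1)\le f_t(x)\le K(|x|^2\wedge1).
\end{equation}
\item $U\subset\R^l\setminus\{0\}$ is finite and positively spans $\R^l$: every
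vector is a combination of its elements with non-negative real coefficients.
\item $\Delta=\eta\bar\Delta$ and $\psi=\eta\bar\psi$, where $\eta\in(0,1]$,
and $\bar\Delta\ge0$, $\bar\psi\ge0$ are fixed with
$\bar\Delta+\min_U\bar\psi>0$.
\end{enumerate}
\end{Assumption}

Thus either the delay or the costs may vanish, but not both. The frictionless
payoff is $\gamma/r$. The loss of a strategy and the optimal loss are
\[
\Lc(\delta)=\frac\gamma r-J(\delta)
=\E\Big[\int_0^\infty e^{-rt}f_t(L^\delta_t)\,dt
+\sum_{n\ge1}e^{-rT_n}\psi(\xi_n)\Big],\qquad
\Rc(\eta)=\inf_\delta\Lc(\delta).
\]
When the delay and the costs are positive, $\Rc(\eta)=\gamma/r-Y_0(0,0)$ in the
notation of \cite{DHHZ}. The next assumption is used only in Sections 7 and 8.

\begin{Assumption}\label{A2}
The functions $f_t$ are $K$-Lipschitz, and $|f_t(x)-H_t[x]|\le K|x|^3$ for a
symmetric matrix $H_t$, where $H[x]:=x\cdot Hx$. The maps $t\mapsto\sigma_t$,
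$t\mapsto H_t$ and $t\mapsto f_t$ (in the uniform norm) are continuous.
\end{Assumption}

We record two estimates. By the Burkholder--Davis--Gundy inequality, for a
stopping time $\nu$, $\vartheta\le1$ and $q\ge1$,
\begin{equation}\label{bdg}
\E\Big[\sup_{t\le\vartheta}|L_{\nu+t}-L_\nu|^q\,\Big|\,\Fc_\nu\Big]
\le C_q\vartheta^{q/2}\quad\text{on }[\nu<\infty].
\end{equation}
Moreover, there are $p_0,\vartheta_0\in(0,1)$ such that, for all $t$, all
$\vartheta\le\vartheta_0$ and all unit vectors $\ee$,
\begin{equation}\label{pz}
\P\big[\ee\cdot(L_t-L_{t+\vartheta})\ge p_0\sqrt\vartheta\,\big]\ge p_0.
\end{equation}
Indeed, the martingale part $Z$ of
$\ee\cdot(L_t-L_{t+\vartheta})/\sqrt\vartheta$ satisfies $\E Z=0$,
$\E Z^2\ge1/K$ and $\E Z^4\le C$. H\"older's inequality gives
$\E Z^+=\frac12\E|Z|\ge c$, and we apply the Paley--Zygmund inequality to
$Z^+$. The drift contributes at most $K\sqrt\vartheta$.

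\section{The order of the loss}

A \emph{word} is a finite, possibly empty, sequence of elements of $U$. Let $S$
be the set of sums of words. For $s\in S$, let $|s|_U$ be the least length of a
word with sum $s$.

\begin{Definition}
A number $\eps>0$ is $\eta$-feasible if, for every unit vector $\ee$, there is
$s\in S\setminus\{0\}$ such that
\[
|s|\le\eps\quad\text{and}\quad\eta\,|s|_U\le\eps^3\,\ee\cdot s.
\]
We denote by $\varrho(\eta)$ the infimum of the $\eta$-feasible numbers.
\end{Definition}

Every number greater than $\varrho(\eta)$ is $\eta$-feasible. The function
$\varrho$ depends only on $U$. It is finite and non-decreasing, and
$\varrho(\eta)\ge\eta^{1/4}$. We first show that a delay acts as a fixed cost.

\begin{Lemma}\label{count}
For small $\eta$, every admissible strategy satisfies
$\eta\,\E\sum_ne^{-rT_n}\le C\Lc(\delta)$.
\end{Lemma}

\begin{proof}
This is clear if $\min\bar\psi>0$, so let $\bar\Delta>0$ and put
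$\beta_*=\min_U|\beta|$. The process $L^\delta_t-(L_t-L_{\tau_n})$ equals
$L^\delta_{\tau_n}$ on $[\tau_n,T_n)$ and $L^\delta_{\tau_n}+\xi_n$ on
$[T_n,T_n+\Delta)$. One of these two vectors has norm at least $\beta_*/2$. By
\eqref{bdg}, with conditional probability at least $1/2$ given $\Fc_{\tau_n}$,
we thus have $|L^\delta|\ge\beta_*/4$ throughout one of the two intervals.
Hence
\[
\E\int_{\tau_n}^{\tau_n+2\Delta}e^{-rt}f_t(L_t^\delta)\,dt
\ge c\Delta\,\E e^{-rT_n}.
\]
We sum over $n$, noting that each $t$ lies in at most two of the intervals
$[\tau_n,\tau_n+2\Delta)$.
\end{proof}

\begin{Lemma}\label{reloc}
If $\eps$ is $\eta$-feasible, then for every $x\in\R^l$ there is $s(x)\in S$
with $|x+s(x)|\le(l+1)\eps$ and $\eta|s(x)|_U\le\eps^3|x|$.
\end{Lemma}

\begin{proof}
Consider the finitely many $s\in S\setminus\{0\}$ with $|s|\le\eps$ and
$|s|_U\le\eps^4/\eta$. The convex hull of the points $s/|s|_U$ has support
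function at least $\eta/\eps^3$ on the unit sphere, so it contains the centred
ball of that radius. By Carath\'eodory's theorem, $-x=\sum_{i=0}^lt_is_i$ with
$t_i\ge0$ and $\sum t_i|s_i|_U=\eps^3|x|/\eta$. Take
$s(x)=\sum\lfloor t_i\rfloor s_i$.
\end{proof}

All our upper bounds use strategies of the following kind. Fix
$\zeta\in(0,1]$ and $\eps>0$, and put $\vartheta=\zeta\eps^2$ and
$t_i=i\vartheta$. A \emph{plan} assigns to each $i\ge0$ an
$\Fc_{t_i}$-measurable word, with length $N_i$ and sum $s_i$, whose letters are
to be ordered at the times $t_i,t_i+\Delta,\dots$ The rescaled positions before
and after the $i$-th word are
\[
z_i=\eps^{-1}(L_{t_i}+s_0+\dots+s_{i-1}),\qquad x_i=z_i+\eps^{-1}s_i.
\]
If this word has letters $\xi_k$ and partial sums
$\Sigma_k=\xi_1+\dots+\xi_k$, we define $y_i$ by
\begin{align}
\eps^4y_i={}&\int_{t_i}^{t_{i+1}}f_t(\eps x_i+L_t-L_{t_i})\,dt\nonumber\\
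&+\sum_{k=1}^{N_i}\Big[\psi(\xi_k)+\int_{t_i+(k-1)\Delta}^{t_i+k\Delta}
f_t(\Sigma_{k-1}+\eps z_i+L_t-L_{t_i})\,dt\Big].\label{yi}
\end{align}

\begin{Lemma}\label{plan}
Suppose that a plan satisfies
\begin{equation}\label{plancond}
|x_i|\le C_0,\qquad\eta N_i\le C_0\eps^4(1+|z_i|),\qquad i\ge0.
\end{equation}
There are $\eps_0$ and $C$, depending only on $C_0$, $\zeta$ and the data, such
that for $\eps\le\eps_0$
\[
\sup_{i\ge1}\E\big[|z_i|^2+y_i^2\big]\le C,\qquad
\Rc(\eta)\le\eps^4\sum_{i\ge1}e^{-rt_i}\E y_i+C\eps^3.
\]
\end{Lemma}

\begin{proof}
For $i\ge1$ we have $z_i=x_{i-1}+(L_{t_i}-L_{t_{i-1}})/\eps$, and the sum in
\eqref{yi} is at most $C\eta N_i$. The moment bound follows from
\eqref{fbound} and \eqref{bdg}. Since $z_0=L_0/\eps$, we also get
$\eps^4\E y_0\le C\eps^3$.

Follow the plan until the first $i\ge1$ with $|L_{t_i}-L_{t_{i-1}}|>1$, and
give no order from that time $t_i$ on. Each word which is used has
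$|z_i|\le C/\eps$, so it takes a time $N_i\Delta\le C\eps^3<\vartheta$. Hence
the strategy is admissible, and before the plan is abandoned its undiscounted
loss on $[t_i,t_{i+1})$ is at most $\eps^4y_i$. By \eqref{bdg} the plan is
abandoned at a given step with probability at most $C\eps^6$. This adds at most
$\sum_iC\eps^6e^{-rt_i}K/r\le C\eps^4$ to the loss.
\end{proof}

We can now state the main result of the section.

\begin{Theorem}\label{order}
Under Assumption \ref{A1}, $\Rc(\eta)\asymp\varrho(\eta)^2$ for all small
$\eta$.
\end{Theorem}

\begin{proof}
\underline{Step 1}: upper bound. Let $\eps=2\varrho(\eta)$ and $\zeta=1$, and
use at $t_i$ a shortest word for $s(\eps z_i)$. By Lemma \ref{reloc},
\eqref{plancond} holds with $C_0=l+1$. Lemma \ref{plan} gives
$\Rc(\eta)\le C\eps^2$ if $\eps\le\eps_0$. Otherwise
$\Rc(\eta)\le K/r\le C\eps^2$.

\medskip\noindent
\underline{Step 2}: lower bound. Let $\Lc(\delta)\le\eps^2$. We must show that
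$\varrho(\eta)\le C\eps$. Since $\varrho(\eta)\le\varrho(1)$, we may assume
that $\eps$ is small. Put $\vartheta=M^2\eps^2$, where the constant $M$ is
chosen below, and let $N(t)$ be the number of executions in $(t,t+\vartheta]$.
By \eqref{fbound} and Lemma \ref{count},
\[
\int_0^1\E\Big[|L^\delta_t|^2\wedge1+|L^\delta_{t+\vartheta}|^2\wedge1
+\frac{\eta N(t)}\vartheta\Big]dt\le C\eps^2,
\]
with $C$ independent of $M$. Fix $t$ at which the integrand is at most
$C\eps^2$. By Markov's inequality and \eqref{bdg} there is $C_1$, independent
of $M$, such that with probability greater than $1-p_0$
\[
|L^\delta_t|\vee|L^\delta_{t+\vartheta}|\le C_1\eps,\qquad
\eta N(t)\le C_1M^2\eps^4,\qquad|L_{t+\vartheta}-L_t|\le C_1M\eps.
\]
Choose $M=(2C_1+1)/p_0$. For any unit vector $\ee$, this event meets the event
in \eqref{pz}. At a point of the intersection, the sum
\[
s=L^\delta_{t+\vartheta}-L^\delta_t+L_t-L_{t+\vartheta}\in S
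\]
of the impulses executed in $(t,t+\vartheta]$ satisfies $\ee\cdot s\ge\eps$,
$|s|\le C_2\eps$ and $\eta|s|_U\le C_2\eps^4$, for a constant $C_2\ge1$. Hence
$C_2\eps$ is $\eta$-feasible.
\end{proof}

\section{The loss and Diophantine approximation}

Let $G$ be the group generated by $U$ and let $l+m$ be its rank. For
$y\in\R^l$ put
\[
D(y)=\max_{\beta\in U}\|y\cdot\beta\|.
\]
If $D(y)$ is small, then an impulse hardly changes the value of
$y\cdot L^\delta$ modulo $1$. This gives a lower bound.

\begin{Lemma}\label{dual}
For $y\ne0$ we have
$\varrho(\eta)\ge\min\big\{(2|y|)^{-1},\,(\eta|y|/D(y))^{1/3}\big\}$.
\end{Lemma}

\begin{proof}
Let $\eps\le(2|y|)^{-1}$ be $\eta$-feasible and let $s$ correspond to
$\ee=y/|y|$. Then $0<y\cdot s\le1/2$, so
$y\cdot s=\|y\cdot s\|\le|s|_UD(y)$. Therefore
$\eta|y|\,|s|_U\le\eps^3\,y\cdot s\le\eps^3|s|_UD(y)$.
\end{proof}

If $G$ is not dense, Kronecker's theorem gives $y\ne0$ with $D(y)=0$, and
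$\Rc(\eta)$ stays bounded away from $0$. This covers the case $m=0$. From now
on $m\ge1$.

A basis of $G$ forms an $l\times(l+m)$ matrix of rank $l$. Complete it to a
square matrix of determinant $\pm1$. This defines a homomorphism
$s\mapsto s^\star$ from $G$ to $\R^m$ such that the points
$\hat s=(s,s^\star)$ form a unimodular lattice $\Lambda_U$. We put
\[
\Lambda(\eps,Q)=\{(s/\eps,\,s^\star/Q):\ s\in G\},\quad\text{so that}\quad
\Lambda(\eps,Q)^*=\{(\eps y,Qz):\ (y,z)\in\Lambda_U^*\}.
\]
Since $y\cdot\beta+z\cdot\beta^\star$ is an integer for $(y,z)\in\Lambda_U^*$,
\begin{equation}\label{Dz}
D(y)\le C|z|,\qquad(y,z)\in\Lambda_U^*.
\end{equation}

Let $\hat\Cc$ be the closed convex cone generated by the $\hat\beta$,
$\beta\in U$. Every $s\in S$ satisfies $\hat s\in\hat\Cc$ and
$|\hat s|\le C|s|_U$. Put $\Cc=\{v\in\R^m:(0,v)\in\hat\Cc\}$. By Assumption
\ref{A1}-iii), some combination of all the elements of $U$ with positive
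coefficients vanishes, so $\{0\}\times\R^m$ meets the interior of $\hat\Cc$. It
follows that the interior $\Cc^\circ$ of $\Cc$ is not empty, and that $(0,v)$
is interior to $\hat\Cc$ for every $v\in\Cc^\circ$.

\begin{Lemma}\label{length}
For $v\in\Cc^\circ$ there are $\theta_v,T_v>0$ with the following property. If
$T\ge T_v$, $s\in G$ and $|\hat s-(0,Tv)|\le\theta_vT$, then $s\in S$ and
$|s|_U\le C(1+|\hat s|)$, where $C$ does not depend on $v$.
\end{Lemma}

\begin{proof}
Only finitely many points of $\Lambda_U$ have the form
$\sum t_\beta\hat\beta$ with $0\le t_\beta\le1$. They are therefore integer
combinations of the $\hat\beta$ with coefficients in $[-n_0,n_0]$, for some
integer $n_0$. Put $z_0=n_0\sum\hat\beta$. For suitable $\theta_v$ and $T_v$
the hypothesis implies $\hat s-z_0\in\hat\Cc$. By Carath\'eodory's theorem,
$\hat s-z_0=\sum t_\beta\hat\beta$ with $t_\beta\ge0$ and
$\sum t_\beta\le C|\hat s-z_0|$. Then
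\[
\hat s=\sum\lfloor t_\beta\rfloor\hat\beta
+\Big(z_0+\sum(t_\beta-\lfloor t_\beta\rfloor)\hat\beta\Big),
\]
and the bracket is a combination of the $\hat\beta$ with integer coefficients
in $[0,2n_0]$.
\end{proof}

\begin{Lemma}\label{cover}
If $\eps\le1\le Q$ and $\cov(\Lambda(\eps,Q))\le R$, then
$\varrho(\eps^4/Q)\le C_R\,\eps$.
\end{Lemma}

\begin{proof}
Fix $v\in\Cc^\circ$ and $M=\max(T_v,4R/\theta_v)$. Given a unit vector $\ee$,
choose $s\in G$ with $(s/\eps,s^\star/Q)$ within distance $R$ of $(2R\ee,Mv)$.
Then $\ee\cdot s\ge R\eps$, $|s|\le3R\eps$ and $|\hat s-(0,MQv)|\le4RQ$. By
Lemma \ref{length}, $s\in S$ and $|s|_U\le C_RQ$. Hence
$(\eps^4/Q)|s|_U\le C_R\,\eps^3\,\ee\cdot s$.
\end{proof}

\begin{Proposition}\label{equiv}
Let $\phi(t)=t^w(\log(2+t))^\kappa$ with $w>0$ and $\kappa\ge0$. The following
are equivalent:
\[
{\rm(a)}\ \ \liminf_{|y|\to\infty}\phi(|y|)D(y)>0;\qquad
{\rm(b)}\ \ \varrho\big(\eps^4/\phi(1/\eps)\big)=O(\eps)\ \text{ as }\eps\to0.
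\]
If they hold with $\kappa=0$ and $w\ge l/m$, then for small $\eps$
\begin{equation}\label{allscales}
\ell\big(\Lambda(\eps,\eps^{-w})\big)\ge c\,\eps^{mw-l},\qquad
\varrho(\eps^{4+w})\ge c\,\eps^{1+mw-l}.
\end{equation}
\end{Proposition}

\begin{proof}
Assume (a), so that $\phi(|y|)D(y)\ge c$ for $|y|\ge y_0$, and put
$Q=\phi(1/\eps)$. Let $(y,z)\in\Lambda_U^*\setminus\{0\}$. Then $z\ne0$, since
otherwise $D$ would vanish on the multiples of $y$. If $|y|\le y_0$,
discreteness gives $|z|\ge c$. If $y_0\le|y|\le1/\eps$, then $Q|z|\ge c$ by
\eqref{Dz}. Thus $\ell(\Lambda(\eps,Q)^*)\ge c$. Theorem \ref{geom}-ii) gives
$\cov(\Lambda(\eps,Q))\le C$, and Lemma \ref{cover} gives (b).

Assume (b), say $\varrho(\eta)<C_1\eps$ for $\eta=\eps^4/\phi(1/\eps)$ and
small $\eps$. For large $y$ take $\eps=(2C_1|y|)^{-1}$. Lemma \ref{dual} gives
$D(y)\ge\eta|y|/(C_1\eps)^3\ge c/\phi(|y|)$, which is (a).

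Finally, $\Lambda(\eps,\eps^{-w})$ has covolume $\eps^{mw-l}$ and bounded
covering radius, so Theorem \ref{geom}-iii) gives the first bound in
\eqref{allscales}. If $\theta\eps$ is $\eps^{4+w}$-feasible with $\theta\le1$,
there is $s\ne0$ with $|s|\le\theta\eps$ and
$|s^\star|\le C|s|_U\le C\theta^4\eps^{-w}$. Thus
$\ell(\Lambda(\eps,\eps^{-w}))\le C\theta$, and the second bound follows.
\end{proof}

We put
\[
\alpha=\frac{2m}{4m+l},\qquad
w_U=\inf\Big\{w>0:\ \liminf_{|y|\to\infty}|y|^wD(y)>0\Big\},
\]
with $\inf\emptyset=\infty$. We call $U$ \emph{badly approximable} if
$\liminf_{|y|\to\infty}|y|^{l/m}D(y)>0$. The words ``almost every $U$'' refer
to Lebesgue measure on the positively spanning families
$(\beta_1,\dots,\beta_p)\in(\R^l)^p$, for a fixed $p>l$. Almost every such
family is rationally independent, so that $m=p-l$.

\begin{Theorem}\label{dioph}
Let Assumption \ref{A1} hold and let $m\ge1$. As $\eta\to0$:
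\begin{enumerate}[i)]
\item $\Rc(\eta)\to0$ if and only if $G$ is dense in $\R^l$.
\item $\limsup\eta^{-\alpha}\Rc(\eta)>0$. This upper limit is finite if and
only if $U$ is badly approximable, and then $\Rc(\eta)\asymp\eta^\alpha$.
\item We have $w_U\ge l/m$ and
$\displaystyle\liminf\frac{\log\Rc(\eta)}{\log\eta}=\frac2{4+w_U}$.
If $w_U=l/m$, then $\Rc(\eta)=\eta^{\alpha+o(1)}$.
\item For almost every $U$ we have $\Rc(\eta)=\eta^{\alpha+o(1)}$ and
$\displaystyle\limsup\frac{\log(\eta^{-\alpha}\Rc(\eta))}{\log\log(1/\eta)}
=\frac2{4m+l}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Theorem \ref{order} we may replace $\Rc$ with $\varrho^2$. If $G$ is not
dense, then $\varrho\asymp1$ and $w_U=\infty$, and i)--iii) hold. So let $G$ be
dense. Then every non-zero $(y,z)\in\Lambda_U^*$ has $z\ne0$.

i) For each $\eps\le1$, discreteness gives $Q\ge1$ with
$\ell(\Lambda(\eps,Q)^*)\ge1$. Theorem \ref{geom}-ii) and Lemma \ref{cover}
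give $\varrho(\eps^4/Q)\le C\eps$. As $\varrho$ is monotone, it tends to $0$.

ii) By Minkowski's theorem, for every $T$ there is a non-zero
$(y,z)\in\Lambda_U^*$ with $|y|\le CT$ and $|z|\le T^{-l/m}$. Since $z\neq0$,
we have $|y|\to\infty$ as $T\to\infty$. So $D(y)\le C|y|^{-l/m}$ for
arbitrarily large $y$, which proves $w_U\ge l/m$. For $\eta=|y|^{-4-l/m}$,
Lemma \ref{dual} gives $\varrho(\eta)\ge c/|y|=c\eta^{\alpha/2}$. The other
claims are Proposition \ref{equiv} with $w=l/m$ and $\kappa=0$.

iii) By Proposition \ref{equiv}, $\Rc(\eta)=O(\eta^{2/(4+w)})$ holds for
$w>w_U$ and fails for $0<w<w_U$. If $w_U=l/m$, let $w$ decrease to $l/m$ in
\eqref{allscales}.

iv) Let $P$ be the matrix with columns $\beta_1,\dots,\beta_l$, which we may
assume invertible, and write $(\beta_{l+1},\dots,\beta_p)=P\Theta$. With
$y'=P^\top y$ we have
$D(y)\asymp{\rm dist}(y',\Z^l)+{\rm dist}(\Theta^\top y',\Z^m)$. Replacing $y'$
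with a nearest integer vector shows that (a) is equivalent to
\[
\liminf_{n\in\Z^l,\ |n|\to\infty}\phi(|n|)\,{\rm dist}(\Theta^\top n,\Z^m)>0.
\]
Take $w=l/m$. By Part (I) of the Appendix, for almost every $\Theta$ this holds
when $\kappa>1/m$ and fails when $\kappa\le1/m$. In particular $w_U=l/m$.
Condition (b) reads $\Rc(\eta)=O(\eta^\alpha(\log(1/\eta))^{\alpha\kappa})$,
and $\alpha/m=2/(4m+l)$.
\end{proof}

\begin{Remark}
Let $U=\{1,-\beta\}$ or $U=\{\pm1,\pm\beta\}$ with $\beta>0$ irrational. Then
$w_U+1$ is the irrationality exponent of $\beta$. The loss is of order
$\eta^{2/5}$ exactly when the continued fraction of $\beta$ has bounded partial
quotients. By Roth's theorem it is $\eta^{2/5+o(1)}$ when $\beta$ is algebraic.
When $\beta$ is a Liouville number it tends to $0$, but is not $O(\eta^c)$ for
any $c>0$.
\end{Remark}

\section{The limit problem and its iterative scheme}

From now on $G$ is dense. We first identify the price of a long word whose sum
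is small. Because of the delay this price depends on the order of the letters,
since the state spends a time $\Delta$ near each partial sum.

Let $\mathfrak F$ be the set of $K$-Lipschitz functions satisfying
\eqref{fbound}, with the uniform norm. For $f\in\mathfrak F$ and $s\in S$ put
\[
\Gamma_f(s)=\min\sum_{k=1}^N\Big[\bar\psi(\xi_k)
+\bar\Delta\,\frac{f(\Sigma_{k-1})+f(\Sigma_k)}2\Big],
\]
where the minimum is over the words $(\xi_1,\dots,\xi_N)$ with sum $s$. Each
bracket lies between two positive constants, and it changes by at most $C|x|$
when the partial sums are translated by $x$. Hence a minimizing word has length
at most $C|s|_U$, and
\begin{gather}
\Gamma_f(s)\asymp|s|_U,\qquad
\Gamma_f(s+s')\le\Gamma_f(s)+(1+C|s|)\Gamma_f(s'),\label{sub}\\
\Gamma_f(s)\le(1+C\|f-g\|_\infty)\Gamma_g(s),\label{lipf}
\end{gather}
uniformly in $f,g\in\mathfrak F$. The next result is a variant of the
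subadditive argument which defines the time constant in first passage
percolation.

\begin{Proposition}\label{price}
For $f\in\mathfrak F$ there is a positively homogeneous subadditive function
$\pi_f$ on $\Cc^\circ$ such that $\Gamma_f(s_j)/Q_j\to\pi_f(v)$ whenever
\begin{equation}\label{vseq}
s_j\in G,\qquad s_j\to0,\qquad Q_j\to\infty,\qquad
s_j^\star/Q_j\to v\in\Cc^\circ.
\end{equation}
Moreover $\pi_f(v)\asymp|v|$ uniformly in $f$, and
$\pi_f\le(1+C\|f-g\|_\infty)\pi_g$.
\end{Proposition}

\begin{proof}
By Theorem \ref{dioph}-i) and Lemma \ref{reloc}, $S$ is dense. So for each
$\theta>0$ and each ball, a finite subset of $S$ is $\theta$-dense in that
ball. Sequences \eqref{vseq} therefore exist for any prescribed $v$ and
$(Q_j)$: take a point of $\Lambda_U$ at bounded distance from $(0,Q_jv)$,
correct its first component by an element of such a finite set, and let
$\theta$ tend slowly to $0$. For any sequence \eqref{vseq}, Lemma \ref{length}
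shows that $s_j\in S$ for large $j$ and that all limit points of
$\Gamma_f(s_j)/Q_j$ lie in $[c|v|,C|v|]$.

Consider two sequences $(s_j,Q_j)$ and $(s_i',Q_i')$ with the same $v$. Fix a
small $\theta$ and a finite set $F\subset S$ which is $\theta$-dense in the
ball of radius $2$. Let $(s',Q')$ be any term of the second sequence so far out
that
\[
|s'|\le1,\qquad|s'^\star-Q'v|\le\theta Q',\qquad
\max_{s\in F}|s|_U\le\theta Q'.
\]
Start from $0$, add $s'$, and then add an element of $F$ which brings the sum
back to the ball of radius $\theta$. Do this
$n_j=\lfloor(1-\sqrt\theta)Q_j/Q'\rfloor$ times and call the result
$\tilde s_j$. By \eqref{sub},
\[
\Gamma_f(\tilde s_j)\le n_j\big[(1+C\theta)\Gamma_f(s')+C\theta Q'\big],\qquad
|\tilde s_j^\star-n_jQ'v|\le C\theta Q_j.
\]
For large $j$, the point of $\Lambda_U$ above $s_j-\tilde s_j$ is thus within
$C\theta Q_j$ of $(0,\sqrt\theta\,Q_jv)$. If $\theta$ is small, Lemma
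\ref{length} gives $s_j-\tilde s_j\in S$ and
$|s_j-\tilde s_j|_U\le C_v\sqrt\theta\,Q_j$. Using \eqref{sub} again,
\[
\limsup_j\frac{\Gamma_f(s_j)}{Q_j}
\le(1+C\theta)\liminf_i\frac{\Gamma_f(s_i')}{Q_i'}+C_v\sqrt\theta.
\]
Letting $\theta\to0$ shows that the limit exists and depends only on $v$.
Homogeneity follows by rescaling $Q_j$. The other properties follow from
\eqref{sub} and \eqref{lipf}.
\end{proof}

We set $\pi_f(0)=0$ and $\pi_f=+\infty$ outside $\Cc^\circ\cup\{0\}$. The
function $\pi_f$ is then subadditive on $\R^m$.

Let $\Xi$ be the set of triples $(a,H,f)$ in which $f\in\mathfrak F$ and $a,H$
are symmetric matrices between $K^{-1}I$ and $KI$. Let $\tilde B$ be an
$l$-dimensional Brownian motion. For $(a,H,f)\in\Xi$ and a lattice $\Lambda$ of
$\R^l\times\R^m$, the \emph{limit problem} is
\[
\Phi(\Lambda;a,H,f)=\inf\,\limsup_{T\to\infty}\frac1T\,
\E\Big[\int_0^TH[Z_t]\,dt+\sum_{\nu_k\le T}\pi_f(v_k)\Big],\qquad
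Z_t=a^{1/2}\tilde B_t+\sum_{\nu_k\le t}u_k.
\]
The infimum is over stopping times $\nu_k\uparrow\infty$ and points
$(u_k,v_k)\in\Lambda$ known at time $\nu_k$. So a lattice point is a possible
jump: $u$ is its size and $v$ determines its price.

For a mesh $\zeta\in(0,1]$ we define $W_0=0$ and
\begin{align}
M_n(z)&=\min_{(u,v)\in\Lambda}\big\{\pi_f(v)+\zeta H[z+u]+W_n(z+u)\big\},
\label{scheme}\\
W_{n+1}(x)&=\E\,M_n(x+a^{1/2}\tilde B_\zeta).\nonumber
\end{align}
Let $x_0,\dots,x_n$ be adapted to a filtration $(\mathcal G_i)$, and let $g_i$
have the conditional law $\mathcal N(0,\zeta a)$ given $\mathcal G_{i-1}$.
Telescoping gives
\begin{equation}\label{tele}
\E\sum_{i=1}^n\big[M_{n-i}(x_{i-1}+g_i)-W_{n-i}(x_i)\big]=\E\,W_n(x_0).
\end{equation}
This remains true if $(a,H,f)$ is random and $\mathcal G_0$-measurable.

\begin{Proposition}\label{iter}
Fix $\Lambda$. There is a constant $C_\zeta$, independent of $n$ and of
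$(a,H,f)\in\Xi$, such that:
\begin{enumerate}[i)]
\item The oscillations and the Lipschitz constants of $W_n$ and $M_n$ are at
most $C_\zeta$, and $|M_n(z)-W_n(x)|\le C_\zeta$ for all $x,z$.
\item The minimum in \eqref{scheme} is attained. Every minimizer satisfies
$|z+u|+|v|\le C_\zeta$ and $H[z+u]\le H[z]$.
\item $|W_n(x)-n\zeta\Phi|\le C_\zeta+Cn\zeta^2$ for all $x$, where $C$ does not
depend on $\zeta$.
\end{enumerate}
The function $\Phi$ is Borel, and for fixed $\Lambda$ it is bounded and
continuous on $\Xi$.
\end{Proposition}

\begin{proof}
The cone $\Cc^\circ$ contains a closed ball of radius $\cov(\Lambda)$. So there
is $R$ such that, for every $x\in\R^l$, some $(u,v)\in\Lambda$ satisfies
$|u-x|\le R$ and $\pi_f(v)\le R$. Hence
\[
\inf W_n\le M_n\le\sup W_n+R+KR^2,
\]
and the functions of the scheme are bounded. Subadditivity gives
$M_n(z)\le\pi_f(v)+M_n(z+u)$, and therefore
\begin{equation}\label{Wsub}
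W_n(x)\le\pi_f(v)+W_n(x+u),\qquad(u,v)\in\Lambda,\ n\ge0.
\end{equation}
Two Gaussian laws with covariance $\zeta a$ and means at distance at most $R$
are at total variation distance at most $\theta_\zeta<1$. Given $x$ and $x'$,
apply \eqref{Wsub} with $|x+u-x'|\le R$ and $\pi_f(v)\le R$. We obtain
\[
\osc W_{n+1}\le R+\theta_\zeta\osc M_n
\le R+\theta_\zeta(\osc W_n+R+KR^2).
\]
So the oscillations are bounded in $n$. As a Gaussian convolution of $M_n$, the
function $W_{n+1}$ is $C_\zeta$-Lipschitz. In \eqref{scheme} only the points
with $\pi_f(v)+\zeta H[z+u]\le C_\zeta$ compete. They are finitely many and
satisfy $|z+u|+|v|\le C_\zeta$, which also shows that $M_n$ is
$C_\zeta$-Lipschitz. Comparing a minimizer with the point $(0,0)$ and using
\eqref{Wsub} gives $H[z+u]\le H[z]$. This proves i) and ii).

Take any policy for the limit problem and any $t\ge0$. Let $x_i=Z_{t+i\zeta}$,
and let $g_i$ and $(u_i,v_i)$ be the increment of $a^{1/2}\tilde B$ and the sum
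of the lattice points used on $(t+(i-1)\zeta,t+i\zeta]$. By \eqref{scheme} and
\eqref{tele},
\[
\E\sum_{i=1}^n\big(\pi_f(v_i)+\zeta H[x_i]\big)\ge\inf W_n.
\]
Integrate over $t\in[0,T]$. By subadditivity of $\pi_f$, the left side becomes
at most $n\zeta$ times the expected cost on $[0,T+n\zeta]$. Hence
$\inf W_n\le n\zeta\Phi$.

Conversely, at the times $\zeta,2\zeta,\dots$ use minimizers for
$M_{n-1},\dots,M_0$, and start again after every $n$ steps. On a period which
begins at the position $x$, the running cost has mean
$\zeta H[x]+\frac12\zeta^2{\rm tr}(aH)$. By \eqref{tele},
$n\zeta\Phi\le\sup W_n+Cn\zeta^2$. Together with i) this proves iii).

By induction $W_n(x)$ is Borel in all its arguments, and for fixed $\Lambda$ it
is bounded and continuous in $(x,a,H,f)$. By iii), $W_n(0)/(n\zeta)$ tends to
$\Phi$ uniformly on $\Xi$ when $n\to\infty$ and then $\zeta\to0$.
\end{proof}

\section{Exact asymptotics in the general case}

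In this section we put
\[
\eps=\eta^{\alpha/2},\qquad Q=\eps^{-l/m},\qquad
\Lambda_\eta=\Lambda(\eps,Q).
\]
Then $\eta Q=\eps^4$ and $\Lambda_\eta$ is unimodular. We also put
\[
\Psi(\Lambda)=\E\int_0^\infty e^{-rt}\,\Phi(\Lambda;a_t,H_t,f_t)\,dt.
\]
A lattice is \emph{regular} if it has no non-zero point in
$\R^l\times\partial\Cc$. Let $\mu$ be the invariant probability measure on the
unimodular lattices. By Siegel's formula (Appendix, Part (II)), $\mu$-almost
every lattice is regular. If $U=-U$, then $\Cc=\R^m$ and every lattice is
regular.

\begin{Theorem}\label{exact}
Let Assumptions \ref{A1} and \ref{A2} hold and let $G$ be dense. If
$\eta_j\to0$ and $\Lambda_{\eta_j}$ converges to a regular lattice $\Lambda$,
then
\[
\lim_{j\to\infty}\eta_j^{-\alpha}\,\Rc(\eta_j)=\Psi(\Lambda).
\]
\end{Theorem}

\begin{proof}
We omit the index $j$ from $\eta$, $\eps$ and $Q$. The covering radii of the
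$\Lambda_\eta$ are bounded. By Lemma \ref{cover} and Theorem \ref{order},
$\varrho(\eta)\le C\eps$ and $\Rc(\eta)\le C\eps^2$.

Write $\Lambda_\eta=A_j\Lambda$ with $A_j\to I$. The relation
$(s/\eps,s^\star/Q)=A_j\lambda$ defines a bijection
$\lambda\mapsto s^j(\lambda)$ from $\Lambda$ to $G$. For a fixed
$\lambda=(u,v)$ we have $s^j(\lambda)/\eps\to u$. If $\lambda=0$ or
$v\in\Cc^\circ$, then $s^j(\lambda)\in S$ for large $j$ and
\begin{equation}\label{conv}
\Gamma_f(s^j(\lambda))/Q\to\pi_f(v),\qquad f\in\mathfrak F.
\end{equation}
Otherwise regularity gives $(0,v)\notin\hat\Cc$, so that
$s^j(\lambda)\notin S$ for large $j$.

Fix $\zeta$ and $n$, and put $\vartheta=\zeta\eps^2$. We work on
$[0,\infty)\times\Omega$ with the probability
$\bar\P=re^{-rt}dt\otimes\P$. We write $o_P(1)$ for a variable which tends to
$0$ in $\bar\P$-probability as $j\to\infty$.

\medskip\noindent
\underline{Step 1}: lower bound. Choose $\delta=\delta_j$ with
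$\Lc(\delta)\le\Rc(\eta)+\eps^3$ and write $X=L^\delta$. In this step
$t_i=t+i\vartheta$ for $0\le i\le n$, and the scheme \eqref{scheme} is run with
the $\Fc_t$-measurable triple $(a_t,H_t,f_t)$. Put
\[
x_i=X_{t_i}/\eps,\qquad g_i=\sigma_t(B_{t_i}-B_{t_{i-1}})/\eps.
\]
Let $N_i$ and $s_i$ be the number and the sum of the impulses executed in
$(t_{i-1},t_i]$. Define $\lambda_i=(u_i,v_i)$ by $s_i=s^j(\lambda_i)$.

We have $\bar\E[|X_{t_i}|^2\wedge1]\le C\eps^2$, and Lemma \ref{count} gives
$\bar\E N_i\le C\vartheta\eps^2/\eta\le CQ$. Since $\sigma$ is bounded and
continuous, $(L_{t_i}-L_{t_{i-1}})/\eps=g_i+o_P(1)$. Therefore $x_i$, $N_i/Q$,
$s_i/\eps$ and $s_i^\star/Q$ are tight. So with probability arbitrarily close
to $1$, $\lambda_i$ belongs to a fixed finite subset of $\Lambda$. As
$s_i\in S$, it follows from \eqref{conv} that
\begin{equation}\label{approx}
x_i-u_i=x_{i-1}+g_i+o_P(1),\qquad
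\Gamma_{f_t}(s_i)/Q=\pi_{f_t}(v_i)+o_P(1).
\end{equation}

We split the loss according to the distance of the state from the target:
\begin{align*}
y_i'&=\zeta\eps^{-2}f_{t_i}(X_{t_i})\1_{[|X_{t_i}|\le\sqrt\eps]},\\
y_i''&=\eps^{-4}\Big(\int_{t_{i-1}}^{t_i}
f_{t'}(X_{t'})\1_{[|X_{t'}|>\sqrt\eps]}\,dt'
+\sum_{t_{i-1}<T_k\le t_i}\psi(\xi_k)\Big).
\end{align*}
No part of the loss is counted twice, so Fubini's theorem gives
\begin{equation}\label{fubini}
\bar\E[y_i'+y_i'']\le r\zeta e^{rn\vartheta}\eps^{-2}\Lc(\delta).
\end{equation}
By Assumption \ref{A2} and tightness, $y_i'=\zeta H_t[x_i]+o_P(1)$.

Let $\Sigma_k$ be the partial sums of the word executed in $(t_{i-1},t_i]$. For
$1\le k<N_i$, the $\Delta$ units of time which follow the $k$-th execution lie
in this interval, and during them
$X_{t'}=\Sigma_k+\eps x_{i-1}+L_{t'}-L_{t_{i-1}}$. There the integrand in
$y_i''$ is at least $f_t(\Sigma_k)-\chi$, where
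\[
\chi=K\eps+\sup_{t_{i-1}\le t'\le t_i}\big(\|f_{t'}-f_t\|_\infty
+K|\eps x_{i-1}+L_{t'}-L_{t_{i-1}}|\big)=o_P(1).
\]
Since $\eta\eps^{-4}=1/Q$, we obtain
$y_i''\ge(\Gamma_{f_t}(s_i)-C-CN_i\chi)/Q$. Now use \eqref{approx},
\eqref{scheme} and the Lipschitz property of $M_{n-i}$:
\begin{align*}
y_i'+y_i''&\ge\pi_{f_t}(v_i)+\zeta H_t[x_i]-o_P(1)\\
&\ge M_{n-i}(x_{i-1}+g_i)-W_{n-i}(x_i)-o_P(1).
\end{align*}
The left side is non-negative and the difference $M_{n-i}-W_{n-i}$ is bounded.
So the last error may be taken bounded, and its mean tends to $0$. We sum over
$i$ and use \eqref{fubini}, \eqref{tele} and Proposition \ref{iter}-iii):
\[
rn\zeta\,\liminf_j\eps^{-2}\Rc(\eta)
\ge rn\zeta\,\Psi(\Lambda)-C_\zeta-Cn\zeta^2.
\]
Divide by $rn\zeta$, let $n\to\infty$, and then let $\zeta\to0$.

\medskip\noindent
\underline{Step 2}: upper bound. Now $t_i=i\vartheta$, and $z_i,x_i,y_i$ are as
in Lemma \ref{plan}. Fix $R\ge1$. Write each $i\ge1$ as $i=i_0+k$, where $i_0$
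is a multiple of $n$ and $1\le k\le n$. Let $(a,H,f)$ and $\sigma$ denote the
coefficients at time $t_{i_0}$, and run the scheme with them. We define a plan
as follows.
\begin{itemize}
\item If $i\ge1$ and $|z_i|\le R$, take a minimizer $\lambda_i=(u_i,v_i)$ for
$M_{n-k}(z_i)$, and use a word which realizes $\Gamma_f(s^j(\lambda_i))$.
\item Otherwise use a shortest word for $s(\eps z_i)$, where Lemma \ref{reloc}
is applied with the feasible number $2\varrho(\eta)\le C\eps$.
\end{itemize}
In the first case $\lambda_i$ lies in a deterministic finite set of points to
which \eqref{conv} applies. So the plan is well defined for large $j$, and in
this case $x_i=z_i+u_i+o(1)$ uniformly. Proposition \ref{iter}-ii) and Lemma
\ref{length} then give $|x_i|\le C_\zeta$ and $N_i\le C_\zeta Q$. Hence, for
large $j$, \eqref{plancond} holds with a constant which does not depend on $R$.

Under $\bar\P$ take $i_0=n\lfloor t/(n\vartheta)\rfloor$, so that
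$t_{i_0}\to t$. Lemma \ref{plan} gives
\begin{equation}\label{blocks}
\Rc(\eta)\le\frac{\eps^4}{1-e^{-rn\vartheta}}\,
\bar\E\sum_{k=1}^ny_{i_0+k}+C_\zeta\eps^3.
\end{equation}
Let $i=i_0+k$. On $[|z_i|\le R]$ the word is completed before $t_{i+1}$. As in
Step 1, the sum in \eqref{yi}, divided by $\eps^4$, equals
$\Gamma_f(s^j(\lambda_i))/Q+o_P(1)$. This is $\pi_f(v_i)+o_P(1)$, by
\eqref{conv} for $f_t$, by \eqref{lipf}, and because
$\|f-f_t\|_\infty\to0$. By Assumption \ref{A2} we get, on this event,
\[
y_i=\pi_f(v_i)+\int_0^\zeta
H\big[x_i+\sigma(B_{t_i+t'\eps^2}-B_{t_i})/\eps\big]\,dt'+o_P(1).
\]
All these terms are bounded in $L^2(\bar\P)$, so the error tends to $0$ in
mean. Given $\Fc_{t_i}$, the integral has mean at most
$\zeta H[x_i]+C\zeta^2$. Put $g_i=\sigma(B_{t_i}-B_{t_{i-1}})/\eps$, so that
$z_i=x_{i-1}+g_i+o_P(1)$. By the choice of $\lambda_i$, on $[|z_i|\le R]$ we
have, with a bounded error,
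\[
\pi_f(v_i)+\zeta H[x_i]=M_{n-k}(x_{i-1}+g_i)-W_{n-k}(x_i)+o_P(1).
\]
The event $[|z_i|>R]$ has probability at most $C_\zeta/R^2$. By the
Cauchy--Schwarz inequality, it contributes at most $C_\zeta/R$ to the means of
$y_i$ and of $|M_{n-k}-W_{n-k}|$. We sum over $k$ and use \eqref{tele},
Proposition \ref{iter}-iii) and the continuity of $\Phi$ on $\Xi$:
\[
\limsup_j\bar\E\sum_{k=1}^ny_{i_0+k}
\le rn\zeta\,\Psi(\Lambda)+C_\zeta+Cn\zeta^2+nC_\zeta/R.
\]
The factor in \eqref{blocks} is equivalent to $\eps^2/(rn\zeta)$. We conclude
by letting $R\to\infty$, then $n\to\infty$, then $\zeta\to0$.
\end{proof}

We turn to typical sets $U$. With $P$ and $\Theta$ as in the proof of Theorem
\ref{dioph}-iv), we choose
$(\sum n_i\beta_i)^\star=|\det P|^{-1/m}(n_{l+1},\dots,n_p)$.

\begin{Theorem}\label{law}
For almost every $U$, and all data satisfying Assumptions \ref{A1} and
\ref{A2},
\[
\lim_{T\to\infty}\frac1T\int_{e^{-T}}^1
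\varphi\big(\eta^{-\alpha}\Rc(\eta)\big)\,\frac{d\eta}\eta
=\int\varphi(\Psi(\Lambda))\,\mu(d\Lambda)
\]
for every bounded continuous function $\varphi$. Moreover
\[
\mu[\Psi>x]\asymp x^{-(4m+l)/2}\qquad\text{as }x\to\infty.
\]
In particular the limit law is not a point mass, and
$\eta^{-\alpha}\Rc(\eta)$ has no limit.
\end{Theorem}

\begin{proof}
We have
$\Lambda_U=\diag(P,|\det P|^{-1/m}I)
\left(\begin{smallmatrix}I&\Theta\\0&I\end{smallmatrix}\right)\Z^{l+m}$.
The first factor preserves $\mu$ and commutes with
$\diag(\eps^{-1}I,Q^{-1}I)$. Let $\log(1/\eta)$ be uniform on $[0,T]$. By Part
(II)-iii) of the Appendix, for almost every $U$ the pair $(\eta,\Lambda_\eta)$
converges in law to $(0,\Lambda)$ as $T\to\infty$, where $\Lambda$ has law
$\mu$. By Theorem \ref{dioph} we may also assume that $G$ is dense. Along any
sequence $T_j\to\infty$, Skorokhod's representation makes the convergence
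almost sure. As $\Lambda$ is almost surely regular, Theorem \ref{exact} gives
the first claim.

Since $\mu$ has full support, every regular unimodular $\Lambda$ is the limit
of a sequence $\Lambda_{\eta_j}$ with $\eta_j\to0$. Let $\theta\le1$. Suppose
that $\Lambda^*$ has no non-zero point with $|y|\le\theta$ and
$|z|\le\theta^4$. Then the same holds for $\Lambda_{\eta_j}^*$ when $j$ is
large, so $\ell(\Lambda(\eps/\theta,Q/\theta^4)^*)\ge1$. Theorem
\ref{geom}-ii) and Lemma \ref{cover} give $\varrho(\eta_j)\le C\eps/\theta$.
By Theorems \ref{order} and \ref{exact}, $\Psi(\Lambda)\le C\theta^{-2}$, with
$C$ independent of $\Lambda$. Siegel's formula now yields
$\mu[\Psi>C\theta^{-2}]\le C\theta^{l+4m}$.

Suppose instead that $\Lambda^*$ meets the open set
$E_\theta=\{\theta<|y|<2\theta,\ |z|<\theta^4\}$. Then for large $j$ some
$(y,z)\in\Lambda_{\eta_j}^*$ lies in $E_\theta$, and
$D(y/\eps)\le C\theta^4/Q$ by \eqref{Dz}. Lemma \ref{dual} gives
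$\varrho(\eta_j)\ge c\eps/\theta$, hence $\Psi(\Lambda)\ge c\theta^{-2}$.

It remains to bound the probability of this event from below. A matrix of
determinant $1$ maps $E_\theta$ onto $\rho E_1$, where
$\rho^{l+m}=\theta^{l+4m}$. A lattice with $\ell<\rho/2$ contains a vector of
length in $[5\rho/4,7\rho/4]$, and a uniform random rotation sends that vector
into $\rho E_1$ with probability at least $c$. By invariance of $\mu$ and Part
(II)-ii) of the Appendix, the event has probability at least
$c\,\mu[\ell<\rho/2]\ge c\,\theta^{l+4m}$.
\end{proof}

\section{The symmetric problem on the line}

In this section $l=1$, $m\ge1$, $U=-U$ and $\bar\psi$ is even. Then $G$ is
dense and every lattice is regular. Reading a word backwards with opposite
signs translates its partial sums by $-s$, so
$\Gamma_f(-s)\le(1+C|s|)\Gamma_f(s)$. Hence $\pi_f$ is a norm on $\R^m$.

\begin{Proposition}\label{formula}
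For every lattice $\Lambda$ and every $(a,H,f)\in\Xi$,
\[
\Phi(\Lambda;a,H,f)=\min_{(u,v)\in\Lambda,\ u>0}
\Big\{\frac{Hu^2}{12}+H^{1/3}\Big(\frac{3a\,\pi_f(v)}{4u}\Big)^{2/3}\Big\}.
\]
\end{Proposition}

\begin{proof}
The expression in braces has bounded sublevel sets, so its minimum $\Phi_0$ is
attained. Let $V(x)=(\Phi_0x^2-Hx^4/6)/a$ be the usual quartic, which solves
$\frac a2V''+Hx^2=\Phi_0$. For $(u,v)\in\Lambda$ with $u>0$ and for $x\ge0$,
\begin{align}
V(x+\tfrac u2)-V(x-\tfrac u2)
&=\frac ua\Big[2\Big(\Phi_0-\frac{Hu^2}{12}\Big)x-\frac23Hx^3\Big]
\label{quartic}\\
&\le\frac{4u}{3a\sqrt H}\Big(\Phi_0-\frac{Hu^2}{12}\Big)_+^{3/2}
\le\pi_f(v).\nonumber
\end{align}
Since $V$ and $\pi_f$ are even, $V(z)\le\pi_f(v)+V(z+u)$ whenever
$(u,v)\in\Lambda$ and $|z+u|\le|z|$. By Proposition \ref{iter}-ii), this covers
the minimizers in \eqref{scheme}. We also have
\[
\zeta Hx^2+\E V(x+a^{1/2}\tilde B_\zeta)=V(x)+\zeta(\Phi_0-aH\zeta/2).
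\]
Induction on $n$ gives
\[
\zeta Hx^2+W_n(x)\ge V(x)-\sup V+n\zeta(\Phi_0-aH\zeta/2).
\]
By Proposition \ref{iter}-iii), $\Phi\ge\Phi_0$.

Conversely, let $(u,v)$ attain $\Phi_0$ and let $x>0$. Whenever $Z$ reaches
$\pm(x+u/2)$, use the lattice point $\mp(u,v)$. The jumps occur at the mean
rate $a/(2xu)$. By It\^o's formula for $V(Z)$ and the equality in
\eqref{quartic}, this policy has average cost
\[
\frac{Hu^2}{12}+\frac{Hx^2}3+\frac{a\,\pi_f(v)}{2xu}.
\]
The infimum over $x>0$ is $\Phi_0$.
\end{proof}

\begin{Theorem}\label{line}
Let Assumptions \ref{A1} and \ref{A2} hold, with $l=1$, $m\ge1$, $U=-U$ and
$\bar\psi$ even.
\begin{enumerate}[i)]
\item If $U$ is badly approximable, then as $\eta\to0$
\[
\Rc(\eta)\sim\E\int_0^\infty e^{-rt}\min_{s\in G,\ s>0}
\Big\{\frac{H_ts^2}{12}
+H_t^{1/3}\Big(\frac{3a_t\,\eta\,\pi_{f_t}(s^\star)}{4s}\Big)^{2/3}\Big\}dt.
\]
\item If $a_t$ and $f_t$ do not depend on $(t,\omega)$, then
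$\eta^{-\alpha}\Rc(\eta)$ has no finite limit, whatever the set $U$.
\end{enumerate}
\end{Theorem}

\begin{proof}
i) The right side equals $\eta^\alpha\Psi(\Lambda_\eta)$. Write $|u|$ in place
of $u$ in the braces of Proposition \ref{formula}. We obtain a continuous map
from $\R^{1+m}\setminus\{0\}$ to $(0,\infty]$ whose sublevel sets are bounded
uniformly on $\Xi$. So $\Psi$ is positive and continuous. By \eqref{allscales}
and Mahler's criterion, $\Lambda_\eta$ stays in a compact set. We apply Theorem
\ref{exact} along convergent subsequences.

ii) Suppose that a finite limit exists. Then $U$ is badly approximable, so
$\Lambda_\eta$ has a limit point $\Lambda$. All the lattices
$\diag(\theta,\theta^{-1/m}I)\Lambda$, $\theta>0$, are limit points too, so
$\Phi$ takes the same value on all of them. But for $1\le\theta\le2$ this value
is the minimum of finitely many functions
$c_1\theta^2+c_2\theta^{-2(m+1)/(3m)}$ with $c_1>0$ and $c_2\ge0$. Each of them
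takes a given value at most twice, a contradiction.
\end{proof}

For two sizes the price $\pi_f$ can be computed as well.

\begin{Corollary}\label{example}
Let Assumptions \ref{A1} and \ref{A2} hold with $U=\{\pm1,\pm\beta\}$, where
$\beta>0$ is an irrational number with bounded partial quotients. Let $a_t=1$,
$H_t=1$ and $\psi\equiv k$. Let $f_t=f$ be deterministic, even and
non-decreasing on $[0,\infty)$. Then as $\eta\to0$
\[
\Rc(\eta)\sim\frac1r\min_{q\ge1}\Big\{\frac{\|q\beta\|^2}{12}
+\Big(\frac{3q\,k_{\rm eff}}{4\|q\beta\|}\Big)^{2/3}\Big\},\qquad
k_{\rm eff}=(1+\beta)k+\Delta\int_{-(1+\beta)/2}^{(1+\beta)/2}f(x)\,dx.
\]
\end{Corollary}

\begin{proof}
For integers $q,q'$ put $(q\beta-q')^\star=q$, and call $q+q'$ the level of
$q\beta-q'$. Each letter changes the level by $\pm1$, and the points of level
$n$ form the set $n\beta+(1+\beta)\Z$. On this set $f$ is smallest at the point
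$\Sigma_n$ which lies in $\mathcal I=[-\frac{1+\beta}2,\frac{1+\beta}2)$. We
have $\Sigma_0=0$ and $\Sigma_{n+1}-\Sigma_n\in\{\beta,-1\}$.

Let $s=q\beta-q'\to0$ with $q\to+\infty$. Then $s=\Sigma_N$ with
$N\sim(1+\beta)q$. Every word with sum $s$ visits each level between $0$ and
$N$, so the word with partial sums $\Sigma_0,\dots,\Sigma_N$ realizes
$\Gamma_f(s)$. The sequence $(\Sigma_n)$ is an orbit of an irrational rotation,
hence it is equidistributed in $\mathcal I$. Therefore
$\eta\,\pi_f(v)=k_{\rm eff}|v|$. For small $\eta$ the minimizer in Theorem
\ref{line}-i) is less than $1/2$, so it equals $\|q\beta\|$ with
$q=|s^\star|\ge1$.
\end{proof}

\section{Appendix}

\noindent\underline{\bf Part (I)}: \textbf{The Khintchine--Groshev theorem.}
\medskip

\noindent Let $\phi$ be a positive, continuous, non-decreasing function on
$[1,\infty)$. For almost every real $l\times m$ matrix $\Theta$, the inequality
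${\rm dist}(\Theta^\top n,\Z^m)<1/\phi(|n|)$ has finitely many solutions
$n\in\Z^l\setminus\{0\}$ if $\sum_{j\ge1}j^{l-1}\phi(j)^{-m}$ converges, and
infinitely many if it diverges. A proof can be found in \cite{KM}.

\bigskip
\noindent\underline{\bf Part (II)}: \textbf{Random lattices.}
\medskip

\noindent The unimodular lattices of $\R^{l+m}$ carry a unique
${\rm SL}_{l+m}(\R)$-invariant probability measure $\mu$. It has full support,
and it is also invariant under duality and under matrices of determinant $-1$.
\begin{enumerate}[i)]
\item (Siegel \cite{Siegel}) The mean number of non-zero lattice points in a
Borel set equals the volume of that set.
\item (\cite{KM}, Section 7) $\mu[\ell<\rho]\asymp\rho^{l+m}$ for
$0<\rho\le1$.
\item (See \cite{KSW}) For almost every $\Theta$ and every bounded continuous
function $F$ on the space of unimodular lattices,
\[
\lim_{T\to\infty}\frac1T\int_0^TF\Big(\diag(e^{t/l}I_l,e^{-t/m}I_m)
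\begin{pmatrix}I_l&\Theta\\0&I_m\end{pmatrix}\Z^{l+m}\Big)dt=\int F\,d\mu.
\]
\end{enumerate}

\end{document}
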